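\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\mi}{\mathfrak{m}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Y}{\mathcal{Y}}
\setlist[enumerate]{label=(\arabic*)}

\begin{document}

\begin{center}
{\LARGE Existence of LU Decompositions is Undecidable over the Dual Integers and Universal over the Hyper-Dual Numbers}\\[1.5em]
{\large Claude. Autonomous unpublished manuscript}
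\end{center}

\begin{abstract}
Over a field, rank inequalities decide whether a square matrix is the product of a lower and an upper triangular matrix, where both factors may be singular and no permutations are allowed.
This paper studies the same question when the scalars contain infinitesimal units.
Over the dual integers it is undecidable, already for matrices of one fixed order.
Over a fixed finite commutative ring it is NP-complete if the ring has a nonzero nilpotent element, and solvable in polynomial time otherwise.
Over every Weil algebra of dimension at least three, such as the hyper-dual numbers, it encodes the solvability of arbitrary integer polynomial systems in the coefficient field.
In particular, for real hyper-dual matrices the question is complete for the existential theory of the reals, no rank criterion exists, and the factors cannot in general be expressed by radicals.
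The hardness results do not cover ordinary dual numbers over an infinite field.
\end{abstract}

\section{Introduction}

Dual numbers carry a quantity together with its first derivative, which makes them a standard tool in kinematics and automatic differentiation \cite{baydin,gu}.
Second derivatives are handled by hyper-dual numbers \cite{fike}, and gradients and higher derivatives by other algebras with infinitesimal units.
These applications have led to dual versions of the classical matrix decompositions, including the singular value, QR, LU and Cholesky decompositions \cite{wei,xuqr,xu}.

For the LU decomposition, the first question is whether it exists.
Okunev and Johnson \cite{okunev} proved that a matrix $A$ of order $n$ over a field has an LU decomposition iff
\begin{equation}\label{eq:OJ}
\rank A(1:k,1:k)+k\ \ge\ \rank A(1:k,:)+\rank A(:,1:k),\qquad k=1,\dots,n.
\end{equation}
Darve \cite{darve} recently gave a new constructive proof.
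For a real dual matrix $A_s+\epsilon A_i$, Xu, Wei and Yan \cite{xu} start from a full rank LU decomposition of $A_s$ and obtain the infinitesimal parts of the factors from a Sylvester equation.
Their formulas require nonzero pivots, and their existence condition is
\begin{equation}\label{eq:XWY}
(I-A_sA_s^{\dagger})A_i(I-A_s^{\dagger}A_s)=O.
\end{equation}
Wang et al.\ \cite{wang} treat dual quaternion matrices by Gaussian transformations.
Onn, Prasad and Vaserstein \cite{onn} showed that the related Bruhat decomposition over a local principal ideal ring depends on the residue field.
They consider invertible matrices, for which the existence of an LU decomposition is easy to decide.

It is natural to ask for a criterion in the spirit of \eqref{eq:OJ} and \eqref{eq:XWY} that allows zero pivots and applies to general infinitesimal units.
This paper shows that there is no such general criterion. We prove three results.
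\begin{enumerate}
\item No algorithm decides whether a matrix over the dual integers has an LU decomposition over the dual integers (Theorem \ref{thm:Z}).
\item Over a fixed finite commutative ring, the existence problem is NP-complete unless the ring is a product of fields, in which case \eqref{eq:OJ} solves it (Theorem \ref{thm:finite}).
\item Over any Weil algebra of dimension at least three, the existence problem encodes every integer polynomial system (Theorem \ref{thm:univ}). This covers hyper-dual numbers, higher-order dual numbers and dual numbers with several units, with real, complex or quaternion coefficients.
\end{enumerate}
The only Weil algebras outside (3) are the field itself and the ordinary dual numbers.
We make no complexity claim for the latter over an infinite field.

Encoding polynomial systems by elementary additions and multiplications is the usual route to universality theorems, such as that of Mn\"ev \cite{mnev}.
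Results of this kind are known for the rank of matrices containing indeterminates \cite{buss} and for tensor rank \cite{shitov}.
In our problem the input contains no indeterminates, and the problem is easy over every field.
The main point is that a block of zero pivots with infinitesimal borders forces the elimination to choose a matrix, and that later pivots can test this one choice any number of times.

Section \ref{sec:pre} fixes the notation.
Section \ref{sec:enc} builds the unknowns and the equations.
Section \ref{sec:arith} treats the dual integers and finite rings, and Section \ref{sec:weil} treats Weil algebras.
Section \ref{sec:ex} gives examples.

\section{Preliminaries}\label{sec:pre}
This section collects the rings and the elementary facts that we use. Submatrices are written as in MATLAB, and $e_i$ is a coordinate column vector.

\subsection{Dual Numbers and Weil Algebras}
For a ring $S$, let $\mathbb{D}S=S[\epsilon]/(\epsilon^2)$, where $\epsilon$ is central. Thus $\mathbb{DZ}$ is the ring of dual integers.

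\begin{definition}
A Weil algebra over a field $\F$ is a finite-dimensional commutative $\F$-algebra $R=\F\oplus\mi$, where $\mi$ is a nilpotent ideal.
\end{definition}

The Weil algebras of dimensions one and two are $\F$ and $\mathbb{DF}$. Examples of larger dimension are
\[
\F[\epsilon_1,\epsilon_2]/(\epsilon_1^2,\epsilon_2^2),\qquad
\F[\epsilon]/(\epsilon^r)\ \ (r\ge3),\qquad
\F[\epsilon_1,\dots,\epsilon_d]/(\epsilon_1,\dots,\epsilon_d)^2\ \ (d\ge2).
\]
The first is the algebra of hyper-dual numbers.
If $\K$ is a division ring containing $\F$ in its center, we put $R_\K=\K\otimes_\F R$.
This is a local ring with maximal ideal $\K\otimes\mi$ and residue ring $\K$.
Over any local ring, $\bar A$ denotes the reduction of $A$ modulo the maximal ideal. For a dual matrix over a division ring, $\bar A$ is the standard part.

\subsection{LU Decomposition}
All rings below are commutative or local.

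\begin{definition}
An LU decomposition of $A\in R^{n\times n}$ over $R$ is an equality $A=LU$, where $L\in R^{n\times n}$ is lower triangular and $U\in R^{n\times n}$ is upper triangular. The factors may be singular.
\end{definition}

Partition $A=LU$ into $2\times2$ blocks with square diagonal blocks. Then
\begin{equation}\label{eq:block}
L_{11}U_{11}=A_{11},\qquad L_{11}U_{12}=A_{12},\qquad L_{21}U_{11}=A_{21},
\end{equation}
and $L_{22}U_{22}=A_{22}-L_{21}U_{12}$.
Conversely, a solution of \eqref{eq:block} with $L_{11}$ lower and $U_{11}$ upper triangular extends to an LU decomposition of $A$ whenever $A_{22}-L_{21}U_{12}$ has one.

We use two standard facts.
If $A_{11}$ is invertible, then so are $L_{11}$ and $U_{11}$, and $L_{22}U_{22}$ is the Schur complement $A_{22}-A_{21}A_{11}^{-1}A_{12}$.
An invertible matrix has an LU decomposition iff all its leading principal blocks are invertible.

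The following padding gives matrices $B\in R^{q\times n}$ and $C\in R^{n\times p}$ full rank. For $D\in R^{n\times n}$, put
\begin{equation}\label{eq:pad}
\widehat B=\begin{bmatrix}I_q&O_{q\times p}&B\end{bmatrix},\qquad
\widehat C=\begin{bmatrix}O_{q\times p}\\ I_p\\ C\end{bmatrix},\qquad
\widehat D=\diag(I_q,I_p,D).
\end{equation}

\begin{lemma}\label{lem:pad}
Let $X$ have $q$ columns and block rows $X_1,X_2,X_3$ of heights $q,p,n$, with $I-X_1$ invertible.
Then the leading block of order $q+p$ of $\widehat D-X\widehat B$ is invertible, and its Schur complement is $D-X_3(I-X_1)^{-1}B$.
Moreover, for $H\in R^{p\times q}$, the matrix $\widehat D-\widehat CH\widehat B$ has an LU decomposition iff $D-CHB$ has one.
\end{lemma}
\begin{proof}
We have
\[
\widehat D-X\widehat B=\begin{bmatrix}I-X_1&O&-X_1B\\-X_2&I&-X_2B\\-X_3&O&D-X_3B\end{bmatrix}.
\]
The Schur complement is $D-X_3B-X_3(I-X_1)^{-1}X_1B$, which equals the stated matrix.
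For $X=\widehat CH$, the leading block is unit lower triangular and the Schur complement is $D-CHB$.
\end{proof}

\subsection{Polynomial Systems}
\begin{definition}
A normal system $\Sigma$ has unknowns $z_1,\dots,z_m$ with $m\ge1$, the constant $z_0=1$, and a nonempty list of equations of the forms
\[
\sum_{i=0}^m a_iz_i=0\quad(a_i\in\mathbb Z),\qquad\qquad z_iz_j=z_l\quad(i,j,l\ge1\text{ distinct}).
\]
\end{definition}

Any system of integer polynomial equations can be made normal in polynomial time, by introducing unknowns for intermediate results and for copies of unknowns. This preserves solvability over every ring.

Solvability is NP-hard over each fixed field. Indeed, a Boolean variable is described by $z^2=z$, and a clause of a 3-SAT formula by the vanishing of a product of three affine functions.
Over $\mathbb R$, solvability is complete for the class $\exists\mathbb R$ defined by the existential theory of the reals \cite{schaefer}.
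Over $\mathbb Z$, we use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat}: for every recursively enumerable set $\mathcal S\subseteq\mathbb Z$ there is an integer polynomial $f$ such that $a\in\mathcal S$ iff $f(a,\cdot)$ has an integer zero.

\section{Encoding Polynomial Systems in LU Decompositions}\label{sec:enc}
In this section, we first build a constant matrix whose elimination chooses an unknown matrix $Z$. We then build a matrix, affine in $Z$, whose leading blocks evaluate the equations of $\Sigma$.

\subsection{Zero Pivots as Unknowns}
Let $x,w$ be central elements of $R$ with $xw=0$.
Given $B\in R^{m\times n}$, $C\in R^{n\times m}$ and $D\in R^{n\times n}$, apply \eqref{eq:pad} with $p=q=2m$ to $\left[\begin{smallmatrix}O\\B\end{smallmatrix}\right]$, $[\,C\ \ O\,]$ and $D$. Define
\begin{equation}\label{eq:E}
\E(B,C,D)=\begin{bmatrix}O_{2m\times2m}&x\widehat B\\ w\widehat C&\widehat D\end{bmatrix}\in R^{(6m+n)\times(6m+n)}.
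\end{equation}

\begin{lemma}\label{lem:free}
(Free Block) The matrix $\E=\E(B,C,D)$ has the following properties.
\begin{enumerate}
\item If $D-CZB$ has an LU decomposition for some $Z\in R^{m\times m}$, then so does $\E$.
\item Let $R$ be local with maximal ideal $\mi$, and put $J=\{r\in R:xr=0\}$. Assume that
\begin{equation}\label{eq:xw}
x\in\mi\setminus\mi^2,\qquad w\in J\setminus\mi J.
\end{equation}
Let $\E=LU$, and let $L',U'$ be the trailing $n\times n$ blocks of the factors. Then
\[
L'U'\equiv D-C'B\pmod J,\qquad \overline{C'}=\bar CZ,
\]
for some $C'\in R^{n\times m}$ and some $m\times m$ matrix $Z$ over $R/\mi$. With the partition \eqref{eq:E}, $Z$ can be taken to be a submatrix of $\bar L_{21}\bar U_{12}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Put $G=\left[\begin{smallmatrix}I&Z\\O&I\end{smallmatrix}\right]$. The matrices
\[
L_{11}=xI,\qquad U_{12}=\widehat B,\qquad U_{11}=wG^{-1},\qquad L_{21}=\widehat CG
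\]
satisfy \eqref{eq:block}. Since $[\,C\ \ O\,]\,G\left[\begin{smallmatrix}O\\B\end{smallmatrix}\right]=CZB$, Lemma \ref{lem:pad} gives an LU decomposition of $\widehat D-\widehat CG\widehat B$.

(2) We begin with an observation about square matrices $M$ and $V'$:
\begin{equation}\label{eq:obs}
\bar M=O\ \text{ and }\ MV'=xI\quad\Longrightarrow\quad V'M=xI.
\end{equation}
Indeed, suppose that $V'$ is not invertible. Then some vector $v$ with a unit entry has $V'v\equiv0\pmod\mi$.
So $xv=MV'v$ has its entries in $\mi^2$, contrary to \eqref{eq:xw}.
Hence $V'$ is invertible and $M=x(V')^{-1}$.

Let $V$ consist of the first $2m$ columns of $U_{12}$, so that $L_{11}V=xI$.
By pivoting on unit entries, we find invertible $Y_1,Y_2$ with $Y_1L_{11}Y_2=\diag(I,M)$ and $\bar M=O$. Either block may be empty.
Then $\diag(I,M)\,Y_2^{-1}VY_1^{-1}=xI$, so the trailing diagonal block $V'$ of $Y_2^{-1}VY_1^{-1}$ satisfies $MV'=xI$.
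By \eqref{eq:obs},
\[
Y_2\diag(xI,V')Y_1\,L_{11}=xI.
\]
Together with $L_{11}U_{11}=O$, this gives $xU_{11}=O$. Thus $U_{11}$ has its entries in $J$.

Since $w\notin\mi J$, there is a left $R$-linear map $\theta:J\to R/\mi$ with $\theta(w)=1$. Applying it entrywise to $L_{21}U_{11}=w\widehat C$ and $L_{11}U_{11}=O$ gives
\[
\bar L_{21}\theta(U_{11})=\overline{\widehat C},\qquad \bar L_{11}\theta(U_{11})=O.
\]
As $\widehat C$ contains the block $I_{2m}$, the matrix $\theta(U_{11})$ is invertible. Therefore $\bar L_{11}=O$, and \eqref{eq:obs} gives $VL_{11}=xI$.
Multiplying $L_{11}U_{12}=x\widehat B$ by $V$, we obtain $U_{12}\equiv V\widehat B\pmod J$.

Put $X=L_{21}V$ and $G=\theta(U_{11})^{-1}\bar V$. Then
\[
L_{22}U_{22}\equiv\widehat D-X\widehat B\pmod J,\qquad
\bar X_1=O,\quad \bar X_2=G,\quad \bar X_3=[\,\bar C\ \ O\,]G.
\]
By Lemma \ref{lem:pad} over the local ring $R/J$, we have $L'U'\equiv D-C'B$, where $C'$ consists of the last $m$ columns of $X_3(I-X_1)^{-1}$.
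So $\overline{C'}=\bar CZ$, where $Z$ is the upper right $m\times m$ block of $G$.
Finally, $G=\bar X_2$ is a submatrix of $\bar L_{21}\bar U_{12}$.
\end{proof}

\begin{remark}\label{rem:xw}
Let $R$ be a commutative local ring whose maximal ideal is nonzero and nilpotent. Then $\mi\ne\mi^2$.
For any $x\in\mi\setminus\mi^2$, the ideal $J$ contains the last nonzero power of $\mi$, and nilpotence gives $J\ne\mi J$.
So there is always a $w$ satisfying \eqref{eq:xw}.
\end{remark}

\subsection{Leading Blocks as Equations}
For an $m\times m$ matrix $Z$, write $Z^\circ=\diag(1,Z)$, with indices $0,\dots,m$.
A \emph{test} is a triple $(P,\xi,\eta)$, where $P=\kappa\sigma^\top$ and $\kappa,\sigma,\xi,\eta$ are vectors of length $m+1$. Its \emph{value} at $Z$ is
\[
\eta^\top Z^\circ(I-PZ^\circ)^{-1}\xi,
\]
and it is \emph{defined} at $Z$ when $I-PZ^\circ$ is invertible. A normal system $\Sigma$ has the following tests.
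\begin{itemize}
\item For distinct $i,j\in\{1,\dots,m\}$, the test $(O,e_j,e_i)$. It is always defined and has the value $Z(i,j)$.
\item For a linear equation with coefficient vector $a$, the test $(O,a,e_0+\dots+e_m)$. At $Z=\diag(z_1,\dots,z_m)$ its value is $\sum_ia_iz_i$.
\item For an equation $z_iz_j=z_l$, the test $(e_ie_j^\top,\,e_j-e_l,\,e_i+e_l)$. At a diagonal $Z$ we have $(PZ^\circ)^2=O$, so the test is defined and has the value
\[
(z_ie_i+z_le_l)^\top(e_j-e_l+e_iz_j)=z_iz_j-z_l.
\]
\end{itemize}
We say that $Z$ \emph{solves} $\Sigma$ if $Z$ is diagonal and its diagonal is a solution of $\Sigma$.
If $Z$ solves $\Sigma$, then all tests are defined and vanish at $Z$. Conversely,
\begin{equation}\label{eq:sound}
\text{if every test that is defined at $Z$ vanishes at $Z$, then $Z$ solves $\Sigma$.}
\end{equation}
Indeed, the tests of the first kind make $Z$ diagonal, and then all the tests are defined.

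Fix a nonempty finite set $\Lambda$ of central scalars.
For every test and every $\lambda\in\Lambda$, append six columns to a matrix $Q$, six rows to a matrix $W$, and six entries to vectors $b$ and $c$, as follows:
\begin{equation}\label{eq:table}
\begin{array}{l|cccccc}
\text{step}&1&2&3&4&5&6\\\hline
\text{column of }Q&\kappa&\xi&0&0&-\xi&-\kappa\\
\text{row of }W&\sigma^\top&0&\lambda\eta^\top&-\lambda\eta^\top&0&\sigma^\top\\
\text{entry of }b&0&1&0&0&1&0\\
\text{entry of }c&0&0&1&1&0&0
\end{array}
\end{equation}
Here $\kappa=\sigma=0$ when $P=O$. Let $n$ be the total number of steps, and put
\begin{equation}\label{eq:N}
N(Z)=I_n-WZ^\circ Q=D_0-C_0ZB_0,
\end{equation}
where $D_0=I_n-W(:,0)Q(0,:)$, $C_0=W(:,1:m)$ and $B_0=Q(1:m,:)$.
Write $N_k$ for the leading block of order $k$ of $N=N(Z)$, and $b_{[k]}=b(1:k)$, $c_{[k]}=c(1:k)$. When $N_k$ is invertible, put
\begin{equation}\label{eq:phi}
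\varphi_k=c_{[k]}^\top N_k^{-1}b_{[k]}.
\end{equation}

\begin{lemma}\label{lem:tests}
Suppose that a test is defined at $Z$ and has the value $\tau$. Then $N_k$ is invertible at each of the six steps belonging to this test and to $\lambda$.
Moreover, $\varphi_k=\lambda\tau$ at the third step, and $\varphi_k=0$ at the other five.
For every $Z$, the matrix $N_n$ is invertible and $\varphi_n=0$.
\end{lemma}
\begin{proof}
Let $Q_k=Q(:,1:k)$ and $W_k=W(1:k,:)$. By \eqref{eq:table}, $c_{[k]}^\top b_{[k]}=0$ for all $k$.
A completed group of six steps contributes zero to each of $Q_kW_k$, $Q_kb_{[k]}$ and $c_{[k]}^\top W_k$.
Within a group, $Q_kW_k=P$ at steps 1--5, $Q_kb_{[k]}=\xi$ at steps 2--4, and $c_{[k]}^\top W_k=\lambda\eta^\top$ at step 3. At the remaining steps these quantities vanish.
All the assertions now follow from the Woodbury identity
\[
N_k^{-1}=I+W_kZ^\circ(I-Q_kW_kZ^\circ)^{-1}Q_k,
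\]
which holds whenever $I-Q_kW_kZ^\circ$ is invertible.
\end{proof}

\section{LU Decomposition over the Dual Integers}\label{sec:arith}
In this section, we enforce the equations by requiring pivots to be units. The same argument applies to the integers and to finite fields.

\begin{lemma}\label{lem:unit}
Let $S=\mathbb Z$ and $\Lambda=\{3\}$, or let $S$ be a finite field and $\Lambda=S\setminus\{0\}$.
For $Z\in S^{m\times m}$, the matrix $N(Z)-bc^\top$ has an LU decomposition over $S$ iff $Z$ solves $\Sigma$. In that case all its leading principal minors are units.
\end{lemma}
\begin{proof}
When $N_k$ is invertible, the $k$th leading principal minor is
\begin{equation}\label{eq:minor}
(1-\varphi_k)\det N_k.
\end{equation}
By Lemma \ref{lem:tests}, this is a unit for $k=n$ and every $Z$. So an LU decomposition exists iff all the leading principal minors are units.
They are units if $Z$ solves $\Sigma$, since then every $N_k$ is invertible and every $\varphi_k$ vanishes.

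Conversely, suppose that they are units, and let $\tau$ be the value of a test defined at $Z$. Then $1-\lambda\tau$ is a unit for every $\lambda\in\Lambda$.
Over $\mathbb Z$, the equation $1-3\tau=\pm1$ gives $\tau=0$.
Over a finite field, $\tau\neq0$ is excluded by $\lambda=\tau^{-1}$.
Now apply \eqref{eq:sound}.
\end{proof}

\begin{theorem}\label{thm:Z}
(Undecidability) For every recursively enumerable set $\mathcal S\subseteq\mathbb Z$, there are a square matrix $A_0$ over $\mathbb{DZ}$ and an integer matrix $A_1$ such that, for $a\in\mathbb Z$,
\[
A_0+aA_1\text{ has an LU decomposition over }\mathbb{DZ}\iff a\in\mathcal S.
\]
Each of these matrices has an LU decomposition over $\mathbb{DQ}$.
In particular, for some fixed order, no algorithm decides whether a matrix over $\mathbb{DZ}$ has an LU decomposition over $\mathbb{DZ}$.
\end{theorem}
\begin{proof}
For a normal system $\Sigma$, take $\Lambda=\{3\}$, $x=w=\epsilon$, and
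\begin{equation}\label{eq:Aunit}
A=\E(B_0,\,C_0,\,D_0-bc^\top).
\end{equation}
If $\Sigma$ has an integer solution, then $A$ has an LU decomposition over $\mathbb{DZ}$ by Lemma \ref{lem:unit} and Lemma \ref{lem:free}(1).

Conversely, let $A=LU$ over $\mathbb{DZ}$. Apply Lemma \ref{lem:free}(2) in the local ring $\mathbb{DQ}$, where $J=\mi=(\epsilon)$. It gives
\[
\overline{L'}\;\overline{U'}=N(Z)-bc^\top.
\]
Both factors are integer matrices. So is $Z$, because it is a submatrix of $\bar L_{21}\bar U_{12}$.
By Lemma \ref{lem:unit}, $Z$ solves $\Sigma$.

Now choose a polynomial $f$ defining $\mathcal S$. Let $\Sigma$ be a normal form of $f(z_1,z_2,\dots)=0$ together with the equation $z_1-az_0=0$.
It has an integer solution iff $a\in\mathcal S$.
The parameter $a$ occurs only in $Q(0,:)$. Hence it enters \eqref{eq:Aunit} only through $D_0$, and $A=A_0+aA_1$ with $A_1$ integral.

For $Z=O$, all tests are defined over $\mathbb Z$ and every $\varphi_k$ is divisible by $3$. The minors \eqref{eq:minor} are then nonzero, and Lemma \ref{lem:free}(1) gives a decomposition over $\mathbb{DQ}$.
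The last assertion follows by taking $\mathcal S$ to be nonrecursive.
\end{proof}

\subsection{Finite Commutative Rings}
The same matrix settles the problem for all finite commutative rings.

\begin{theorem}\label{thm:finite}
(Dichotomy) Fix a finite commutative ring $R$. Deciding whether a square matrix over $R$ has an LU decomposition is NP-complete if $R$ has a nonzero nilpotent element. Otherwise it can be done in polynomial time.
\end{theorem}
\begin{proof}
The problem is in NP, because the factors are a certificate.
The ring $R$ is a product of local rings, and an LU decomposition exists iff one exists in every component.
If $R$ has no nonzero nilpotent element, all components are fields, and \eqref{eq:OJ} can be checked in polynomial time.

Otherwise some component is not a field. Using the zero matrix in the other components, we may assume that $R$ is local with $\mi\ne0$.
Choose $x,w$ as in Remark \ref{rem:xw}, and let $\Lambda$ be a set of representatives of the nonzero elements of $\F=R/\mi$.
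We claim that \eqref{eq:Aunit} has an LU decomposition over $R$ iff $\Sigma$ has a solution in $\F$.

Given a solution, lift it to a diagonal matrix $Z$ over $R$.
By Lemma \ref{lem:unit}, the leading principal minors of $N(Z)-bc^\top$ are nonzero modulo $\mi$, and hence are units of $R$. So Lemma \ref{lem:free}(1) applies.
Conversely, reduce the conclusion of Lemma \ref{lem:free}(2) modulo $\mi\supseteq J$. We obtain an LU decomposition of $N(Z)-bc^\top$ over $\F$, and $Z$ solves $\Sigma$ by Lemma \ref{lem:unit}.
The construction takes polynomial time, so the problem is NP-hard.
\end{proof}

\begin{remark}
In particular, the problem is NP-complete for dual matrices over every finite field, and for matrices over $\mathbb Z/d\mathbb Z$ whenever $d\ge2$ is not squarefree.
\end{remark}

\section{LU Decomposition over Weil Algebras}\label{sec:weil}
Over an infinite field, finitely many conditions $1-\lambda\tau\ne0$ do not imply $\tau=0$.
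In this section, we obtain equations from infinitesimal pivots instead. We first introduce a lemma on bordered matrices.

\begin{lemma}\label{lem:border}
Let $\K$ be a division ring, $N\in\K^{n\times n}$ and $b,c\in\K^n$. Define $\varphi_k$ by \eqref{eq:phi}.
\begin{enumerate}
\item If $\left[\begin{smallmatrix}\epsilon N&b\\c^\top&0\end{smallmatrix}\right]$ has an LU decomposition over $\mathbb{DK}$, then $\varphi_k=0$ whenever $N_k$ is invertible.
\item Let $h$ be a central element of a ring containing $\K$. If every $N_k$ is invertible and every $\varphi_k$ vanishes, then $\left[\begin{smallmatrix}hN&b\\c^\top&0\end{smallmatrix}\right]$ has an LU decomposition over that ring.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Write the leading blocks of order $k$ of the factors as $L_s+\epsilon L_i$ and $U_s+\epsilon U_i$. By \eqref{eq:block}, there are vectors $u,v$ over $\K$ with
\[
L_sU_s=O,\qquad L_sU_i+L_iU_s=N_k,\qquad L_su=b_{[k]},\qquad v^\top U_s=c_{[k]}^\top.
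\]
For a central indeterminate $t$, we therefore have $(L_s+tL_i)(U_s+tU_i)=t(N_k+tL_iU_i)$.
If $N_k$ is invertible, then $N_k+tL_iU_i$ is invertible over $\K[[t]]$, and both factors on the left are invertible over $\K((t))$. Hence
\[
(U_s+tU_i)(N_k+tL_iU_i)^{-1}(L_s+tL_i)=tI.
\]
Setting $t=0$ gives $U_sN_k^{-1}L_s=O$, so $\varphi_k=v^\top U_sN_k^{-1}L_su=0$.

(2) Let $N=L_0U_0$ be an LU decomposition over $\K$. Put $\beta=L_0^{-1}b$ and $\gamma^\top=c^\top U_0^{-1}$.
Triangularity gives $\varphi_k=\sum_{j\le k}\gamma_j\beta_j$, so $\gamma_j\beta_j=0$ for every $j$.
Let $H_1,H_2$ be diagonal, with $j$th entries $(1,h)$ if $\gamma_j=0$ and $(h,1)$ otherwise.
Then $H_1H_2=hI$, $H_1\beta=\beta$ and $\gamma^\top H_2=\gamma^\top$. Consequently,
\[
\begin{bmatrix}hN&b\\c^\top&0\end{bmatrix}
=\begin{bmatrix}L_0H_1&0\\\gamma^\top&1\end{bmatrix}
\begin{bmatrix}H_2U_0&\beta\\0&0\end{bmatrix}.\qedhere
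\]
\end{proof}

\begin{theorem}\label{thm:univ}
(Universality) Fix a Weil algebra $R$ over $\F$ with $\dim_\F R\ge3$.
From a normal system $\Sigma$ one can compute in polynomial time a square matrix $A$, whose entries are integer combinations of at most five fixed elements of $R$, with the following property.
For every division ring $\K$ containing $\F$ in its center,
\[
A\text{ has an LU decomposition over }R_\K\iff\Sigma\text{ has a solution in }\K.
\]
Moreover, $A$ depends affinely on the coefficients of the linear equations of $\Sigma$.
\end{theorem}
\begin{proof}
We distinguish two cases. In both, the assertions about the entries, the running time and the affine dependence can be read off from the construction.

\medskip\noindent\textbf{Case 1: $\mi^2\ne0$.}
The ideal $\mi$ is generated by elements outside $\mi^2$, so there is $x\in\mi\setminus\mi^2$ with $x\mi\ne0$. Choose $w$ as in Remark \ref{rem:xw}.
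Since $J\subsetneq\mi$, Nakayama's lemma gives $J+\mi^2\ne\mi$.
Let $\mathfrak a$ be a hyperplane of $\mi$ containing $J+\mi^2$, and let $h\in\mi\setminus\mathfrak a$.
Then $\mathfrak a$ is an ideal and $R/\mathfrak a\cong\mathbb{DF}$, with $h\mapsto\epsilon$.
After tensoring with $\K$, condition \eqref{eq:xw} still holds, and the quotient becomes $\mathbb{DK}$.

Take $\Lambda=\{1\}$ and $A=\E(B,C,D)$, where
\begin{equation}\label{eq:Aborder}
B=\begin{bmatrix}hB_0&0\end{bmatrix},\qquad C=\begin{bmatrix}C_0\\0\end{bmatrix},\qquad D=\begin{bmatrix}hD_0&b\\c^\top&0\end{bmatrix}.
\end{equation}
Then $D-CZB=\left[\begin{smallmatrix}hN(Z)&b\\c^\top&0\end{smallmatrix}\right]$.
If $Z$ solves $\Sigma$, this matrix has an LU decomposition by Lemmas \ref{lem:tests} and \ref{lem:border}(2). So does $A$, by Lemma \ref{lem:free}(1).

Conversely, suppose that $A$ has an LU decomposition, and take $C'$ and $Z$ from Lemma \ref{lem:free}(2).
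Both $C'-CZ$ and $B$ have their entries in $\K\otimes\mi$, so their product vanishes modulo $\K\otimes\mathfrak a$.
Thus $\left[\begin{smallmatrix}\epsilon N(Z)&b\\c^\top&0\end{smallmatrix}\right]$ has an LU decomposition over $\mathbb{DK}$.
By Lemmas \ref{lem:border}(1) and \ref{lem:tests}, every test defined at $Z$ vanishes. Hence $Z$ solves $\Sigma$ by \eqref{eq:sound}.

\medskip\noindent\textbf{Case 2: $\mi^2=0$.}
Here $J=\mi$ for every nonzero $x\in\mi$, so Lemma \ref{lem:free} gives no control of infinitesimal parts.
Instead, we make the elimination choose an array of rank at most one.
Since $\dim\mi\ge2$, we can fix a basis of $\mi$ beginning with $x,y$.

\smallskip\emph{Linear equations on an array.}
Regard an array $\Xi=(\Xi_{ij})_{0\le i,j\le m}$ as a row vector of length $q=(m+1)^2$, and also as the vector polynomial $\sum_it^i\,\Xi(i,:)$. Consider the equations
\[
\Xi_{00}=1,\qquad \Xi_{i0}=\Xi_{0i}\ \ (1\le i\le m),\qquad \sum_ia_i\Xi_{0i}=0,\qquad \Xi_{ij}=\Xi_{0l},
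\]
where the last two types correspond to the equations of $\Sigma$. Write them as $\Xi T=d$, with $T$ and the row $d$ integral.
A solution of $\Sigma$ gives the solution $\Xi_{ij}=z_iz_j$.
Conversely, suppose that $\Xi T=d$ and $\Xi_{ij}=g_i\zeta_j$. Then $\zeta_0g_0=1$, so $\Xi_{ij}=\Xi_{i0}\Xi_{0j}$, and $z_i=\Xi_{0i}$ is a solution of $\Sigma$.

Let $B=[\,0\ \ T\,]$, and let $n\ge2$ be its number of columns.
Let $D$ be the $n\times n$ matrix with first row $[\,0\ \ d\,]$, with $D(n,1)=1$, and with zeros elsewhere.
Let $C=e_1e_0^\top$, of size $n\times(m+1)$.
For a matrix $H$ over $\K$ with $q$ columns and rows indexed by $0,\dots,m$,
\begin{equation}\label{eq:lin}
D-CHB\text{ has an LU decomposition over }\K\iff H(0,:)T=d.
\end{equation}
Indeed, the first row of $D-CHB$ is $[\,0\ \ d-H(0,:)T\,]$. If it vanishes, the matrix is lower triangular.
In any decomposition, $l_{n1}u_{11}=1$ and $l_{11}u_{11}=0$, so $l_{11}=0$ and the first row vanishes.
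Form the integer matrices $\widehat B,\widehat C,\widehat D$ by \eqref{eq:pad}, with $p=m+1$.

\smallskip\emph{The matrix $A$.}
Use $k=m(m+1)+1$ leading indices, in the following order: first $(0,0)$, then the pairs $(i,j)$ with $1\le i,j\le m$, and finally $(1,0),\dots,(m,0)$.
Define $k\times q$ matrices $E_0,E_1$ whose rows $(0,0)$ vanish and whose rows $(i,j)$, for $i\ge1$, are $t^{i-1}e_j^\top$ and $t^ie_j^\top$, respectively.
Apart from its zero row, $xE_0+yE_1$ is a direct sum of Kronecker's singular blocks.
Let $\Pi$ be the $(m+1)\times k$ matrix selecting the indices $(0,0),\dots,(m,0)$, so that $\Pi\Pi^\top=I$. Put
\begin{equation}\label{eq:Apencil}
A=\begin{bmatrix}O_{k\times k}&(xE_0+yE_1)\widehat B\\ x\widehat C\Pi&\widehat D\end{bmatrix}.
\end{equation}

\smallskip\emph{From a solution to a decomposition.}
Let $\zeta=(1,z_1,\dots,z_m)$ be a solution, written as a row. Let $G$ be the identity matrix of order $m+1$ with its first row replaced by $\zeta$.
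Let $\Theta$ be $xE_0+yE_1$ with row $(i,0)$ replaced by $t^i\zeta$, for $0\le i\le m$.
Let $L_{11}$ have a zero row $(0,0)$, the row $e_{(i,j)}^\top$ at index $(i,j)$ for $i,j\ge1$, and the row
\[
x\,e_{(i-1,0)}^\top+y\,e_{(i,0)}^\top-\sum_{j=1}^mz_j\,e_{(i,j)}^\top
\]
at index $(i,0)$ for $i\ge1$.
Then $L_{11}$ is lower triangular and $L_{11}\Theta=xE_0+yE_1$. Set
\[
U_{12}=\Theta\widehat B,\qquad U_{11}=x\,\Pi^\top G^{-1}\Pi,\qquad L_{21}=\widehat CG\Pi.
\]
The matrix $U_{11}$ is upper triangular. Since $L_{11}\Pi^\top$ has its entries in $\mi$ and $\mi^2=0$, we have $L_{11}U_{11}=O$. So \eqref{eq:block} holds.
The remaining block is $\widehat D-\widehat CH\widehat B$, where $H=G\Pi\Theta$ has its entries in $\K$ and $H(0,:)$ is the array $(z_iz_j)$.
It has an LU decomposition by \eqref{eq:lin} and Lemma \ref{lem:pad}.

\smallskip\emph{From a decomposition to a solution.}
Let $A=LU$, partitioned as in \eqref{eq:Apencil}. Spaces of rows are left $\K$-spaces, and spaces of columns are right $\K$-spaces.
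The standard parts of \eqref{eq:block} are
\begin{equation}\label{eq:std}
\bar L_{11}\bar U_{11}=O,\qquad \bar L_{11}\bar U_{12}=O,\qquad \bar L_{21}\bar U_{11}=O.
\end{equation}
Put $\mathcal N=\ker\bar L_{11}$, $\mu=\dim\mathcal N$ and $r=\rank\bar U_{11}$.

For $v\in\ker\bar U_{11}$, the vector $U_{11}v$ has zero standard part. Let $v'$ be its $x$-coefficient.
By \eqref{eq:block}, $\bar L_{11}v'=0$ and $\bar L_{21}v'=\widehat C\Pi v$. Therefore
\begin{equation}\label{eq:col}
\widehat C\Pi(\ker\bar U_{11})\subseteq\bar L_{21}\mathcal N.
\end{equation}
The left side has dimension at least $m+1-r$, because $\Pi$ is surjective and $\widehat C$ is injective.
The right side has dimension at most $\mu-r$, because by \eqref{eq:std} the range of $\bar U_{11}$ lies in $\mathcal N\cap\ker\bar L_{21}$.
Hence $\mu\ge m+1$, and \eqref{eq:col} is an equality if $\mu=m+1$.

Next, let $\Y=\{\rho E_0:\rho\in\K^{1\times k},\ \rho\bar L_{11}=0\}$. It consists of vector polynomials of degree less than $m$.
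The left kernel of $E_0$ has dimension one, so $\dim\Y\ge\mu-1\ge m$.
If $\rho\bar L_{11}=0$, then
\[
(\rho L_{11})\bar U_{12}=\rho L_{11}U_{12}=(x\rho E_0+y\rho E_1)\widehat B,\qquad \rho E_1=t\,\rho E_0.
\]
Comparing the coefficients of $x$ and $y$ gives
\begin{equation}\label{eq:row}
(\Y+t\Y)\widehat B\subseteq\text{row space of }\bar U_{12}.
\end{equation}
By \eqref{eq:std}, the columns of $\bar U_{12}$ lie in $\mathcal N$, so $\rank\bar U_{12}\le\mu$. As $\widehat B$ has full row rank, we obtain
\[
\dim(\Y+t\Y)\le\mu\le\dim\Y+1.
\]
Let $\Y_i=\{f:f,tf,\dots,t^if\in\Y\}$. For $i\ge1$, this is the kernel of the map $f\mapsto t^if$ from $\Y_{i-1}$ to $(\Y+t\Y)/\Y$. Thus $\dim\Y_i\ge\dim\Y-i$.
The degree bound gives $\Y_m=0$. Hence $\dim\Y=m$ and $\mu=m+1$.
Also, $\Y_{m-1}$ contains a nonzero $\zeta$, which is constant by the same degree bound.
So $\Y+t\Y$ has the basis $\zeta,t\zeta,\dots,t^m\zeta$, and both \eqref{eq:col} and \eqref{eq:row} are equalities.

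By \eqref{eq:col}, the columns of $\bar L_{21}\bar U_{12}$ lie in the range of $\widehat C$. By \eqref{eq:row}, its rows lie in $(\Y+t\Y)\widehat B$.
Since $\widehat C$ has a left inverse, $\bar L_{21}\bar U_{12}=\widehat CH\widehat B$ for a matrix $H$ with rows in $\Y+t\Y$.
In particular, $H(0,:)$ is an array of the form $(g_i\zeta_j)$.
Finally, $\bar L_{22}\bar U_{22}=\widehat D-\widehat CH\widehat B$, so Lemma \ref{lem:pad} and \eqref{eq:lin} give $H(0,:)T=d$. Therefore $\Sigma$ has a solution in $\K$.
\end{proof}

Algorithm \ref{alg} summarizes the construction.

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{A normal system $\Sigma$. The Weil algebra $R=\F\oplus\mi$, with $\dim R\ge3$, is fixed.}
\eIf{$\mi^2\ne0$}{
Form $Q,W,b,c$ by \eqref{eq:table} with $\Lambda=\{1\}$, and $B_0,C_0,D_0$ by \eqref{eq:N}.\;
Form $B,C,D$ by \eqref{eq:Aborder}, and set $A=\E(B,C,D)$.\;
}{
Write $\Sigma$ as linear equations $\Xi T=d$ on an array of rank one.\;
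Form $A$ by \eqref{eq:Apencil}.\;
}
\KwOut{A matrix $A$ that has an LU decomposition over $R_\K$ iff $\Sigma$ has a solution in $\K$.}
\caption{Encoding a Polynomial System as an LU Problem}\label{alg}
\end{algorithm}

\subsection{Complexity and Rank Criteria}
We now specialize to real and quaternion coefficients. Inputs are given by rational coordinates in a fixed basis. Only the first of the following assertions involves complexity theory.

\begin{theorem}\label{thm:real}
Let $R$ be a Weil algebra over $\mathbb Q$ of dimension at least three, for example the hyper-dual numbers.
\begin{enumerate}
\item Deciding the existence of an LU decomposition is $\exists\mathbb R$-complete over $R_{\mathbb R}$ and over $R_{\mathbb H}$, where $\mathbb H$ denotes the quaternions.
\item For some order $n$, the matrices in $R_{\mathbb R}^{n\times n}$ that have an LU decomposition cannot be described by a finite Boolean combination of polynomial equations in their coordinates.
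\item Some matrix over $R$ has an LU decomposition over $R_{\mathbb R}$, but has none whose coordinates are all expressible by radicals over $\mathbb Q$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The equality $A=LU$ is a system of rational quadratic equations in the real coordinates of $L$ and $U$. So both problems belong to $\exists\mathbb R$.
Theorem \ref{thm:univ} gives hardness over $R_{\mathbb R}$.
For $\mathbb H$, add unknowns $\alpha,\beta$ with $\alpha^2=\beta^2=-1$ and $\alpha\beta=-\beta\alpha$, and require every original unknown to commute with both.
Such $\alpha,\beta$ exist and generate $\mathbb H$ over $\mathbb R$. So the new system is solvable in $\mathbb H$ iff the original one is solvable in $\mathbb R$.

(2) Apply Theorem \ref{thm:univ} to
\begin{equation}\label{eq:sq}
z_1-z_2=0,\qquad z_1z_2=z_3,\qquad z_3-az_0=0.
\end{equation}
We obtain matrices $A(a)$, affine in $a$, which have a decomposition for all integers $a\ge0$ and for no integer $a<0$.
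A finite Boolean combination of polynomial equations in $a$ defines a finite or cofinite set, so it cannot separate these two sets of integers.

(3) The polynomial $z^5-z-1$ has a real root. It is irreducible with Galois group $S_5$, so none of its roots is expressible by radicals.
Apply Theorem \ref{thm:univ} first with $\K=\mathbb R$, and then with $\K$ the field generated by the coordinates of any given factors.
\end{proof}

\begin{remark}
Ranks are determined by the vanishing of minors, and the Moore--Penrose inverse is a rational function on the real matrices of each fixed rank.
So Theorem \ref{thm:real}(2) excludes every criterion made of finitely many conditions like \eqref{eq:OJ} and \eqref{eq:XWY}, applied to matrices built polynomially from the coordinates of $A$.
\end{remark}

\begin{remark}
It matters that both factors may be singular, as in \cite{darve,okunev}.
A decomposition with invertible $L$ exists iff $XA$ is upper triangular for some unit lower triangular $X$, and this is a linear system in $X$.
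\end{remark}

\section{Examples}\label{sec:ex}
In this section, we show the mechanism on a matrix of order three and then specialize Algorithm \ref{alg}.

\begin{example}
Let $S$ be a commutative domain, let $a\in S$, and consider
\[
A=\begin{bmatrix}0&\epsilon&\epsilon\\ \epsilon&a&0\\ \epsilon&0&0\end{bmatrix}\in(\mathbb DS)^{3\times3}.
\]
In any decomposition, $l_{11}$ and $u_{11}$ are divisors of $\epsilon$ with product zero. So $l_{11}=\alpha\epsilon$ and $u_{11}=\beta\epsilon$ for units $\alpha,\beta$ of $S$.
With $g=(\alpha\beta)^{-1}$, the block remaining after one step has the standard part
\[
\begin{bmatrix}a-g&-g\\-g&-g\end{bmatrix}.
\]
For every unit $g$, exactly this block is obtained from $L(:,1)=(\epsilon,g,g)^\top$ and $U(1,:)=(g^{-1}\epsilon,1,1)$.
Its off-diagonal entries are units, so it has an LU decomposition iff $a-g$ is a unit.
Hence $A$ has an LU decomposition iff $a$ is a sum of two units of $S$.
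For $a=1$, this fails over $\mathbb Z$ and over the field with two elements, and holds over every other field.
\end{example}

\begin{example}
Take the system \eqref{eq:sq} with $a=-1$. It has $m=3$ unknowns and nine tests.
For the hyper-dual numbers we may choose $x=w=\epsilon_1$ and $h=\epsilon_2$. For $\mathbb R[\epsilon]/(\epsilon^3)$ we may choose $x=h=\epsilon$ and $w=\epsilon^2$.
In both cases, Algorithm \ref{alg} returns a matrix of order $73$.
For $\mathbb R[\epsilon_1,\epsilon_2]/(\epsilon_1,\epsilon_2)^2$ it returns a matrix of order $41$.
These matrices have integer coordinates. They have LU decompositions with complex coefficients, but none with real coefficients.
By \eqref{eq:OJ}, this cannot happen for an ordinary real matrix.
\end{example}

\section{Conclusion}
Once zero pivots are allowed, infinitesimal units change the nature of the existence problem for LU decompositions.
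The problem is undecidable over the dual integers.
It is NP-complete over every finite commutative ring that is not a product of fields.
Over every Weil algebra of dimension at least three, it expresses arbitrary integer polynomial systems.
Among Weil algebras, only the fields themselves and the ordinary dual numbers over infinite fields lie outside these hardness results.

\end{document}
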